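\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Md}{M_{\mathrm{diff}}}

\begin{document}

\title{Counting the Local Minima of One-hidden-layer ReLU Networks:\\ Sharp Bounds Inside Cells and on Their Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one-hidden-layer ReLU networks with $K$ neurons, $m$ inputs and squared loss on $N>m+1$ generic samples, we prove that the largest possible number of distinct losses at differentiable local minima is $\Theta(N/m)^{mk}/k!$, where $k=\min(K,\lfloor (N-1)/(m+1)\rfloor)$ and the implied constants are absolute. This count stops growing once the network is over-parameterized. We then show that non-differentiable local minima keep multiplying until $K$ is about $N$, and can have $2^{\Theta(N^2)}$ distinct losses. For wide networks with fixed $m\ge2$, the largest differentiable count is only about the $(m+1)$th root of the largest total count.
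\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} loss landscape of a ReLU network is assembled from many smooth pieces. With one hidden layer, a single piece is well understood. Liu \cite{Liu1} showed that the samples cut weight space into cells, and that a local minimum inside cells is optimal for those cells. Under squared loss it solves a least squares problem. Conversely, a least squares solution is a \emph{genuine} local minimum if it falls in the cells that define it. Liu also gave conditions for local minima in which one neuron lies on the boundary between two cells.

The same paper asks for the count of local minima, and its results suggest two questions. First, they bound the number of differentiable local minimum values by the number of ways to choose cells. Genuineness looks like a rare coincidence, and it is rare in the experiments of \cite{Liu2}. Can this bound be lowered? Second, how many local minima lie outside Liu's description, because several neurons are on boundaries at once? To our knowledge, the order of the count was known only for a single neuron (see Section \ref{sec:related}).

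We answer both questions. Call the loss at a local minimum a \emph{level}. Counting levels ignores rescalings, permutations and flat directions, and all levels but at most one belong to bad local minima. With $N$ samples, $m$ inputs and $d=m+1$ weights per neuron, put
\begin{equation}\label{eq:B}
B(k)=\left(\frac{(N/m)^m}{k}\right)^{k}.
\end{equation}
Up to a factor $2^{O(mk)}$, this bounds the number of ways to choose $k$ cells. Our contributions for networks of width $K$ are as follows.

\begin{itemize}
\item The bound from counting cells is sharp for every under-parameterized network. Whenever $dK<N$, an open set of datasets has $2^{-O(mK)}B(K)$ isolated genuine local minima with different losses. For fixed $d$ and $K$, they occupy a constant fraction of all tuples of cells.
\item On generic inputs the differentiable count saturates at width $\lfloor(N-1)/d\rfloor$. This determines it for all $N>d$ and all $K$, up to a constant factor per weight. On special inputs, continuous local minima exceed this limit.
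\item The total count does not saturate there. An open set of datasets has $2^{-O(mK)}B(K)$ levels for every $K\le N/2$, and growth continues to $K=(1-o(1))N$. The types of minima described in \cite{Liu1} can account for only a $2^{-\Omega(N^2)}$ fraction of all levels.
\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:upper} gives the upper bounds. Sections \ref{sec:isolated}, \ref{sec:continuous} and \ref{sec:nondiff} construct isolated, continuous and non-differentiable local minima. Section \ref{sec:missing} contains two deferred proofs, and Section \ref{sec:related} discusses earlier work.

\section{Network Model and Preliminaries}\label{sec:model}

\subsection{One-hidden-layer ReLU Networks}

Write $[N]=\{1,\dots,N\}$ and $[t]_+=\max(t,0)$. A dataset consists of inputs $p_i\in\R^m$ and labels $y_i\in\R$ for $i\in[N]$. Put $x_i=(p_i,1)\in\R^d$, and assume $m\ge1$ and $N>d$ throughout. The loss is
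\[
L(z,w)=\frac1N\sum_{i=1}^N\Big(\sum_{j=1}^K z_j[w_j\cdot x_i]_+-y_i\Big)^2 .
\]
Labels in \cite{Liu1} are $\pm1$. Our upper bounds allow real labels, and we say when our lower bounds hold with labels $\pm1$.

A \textbf{face} is a nonempty set of all $w\in\R^d$ for which the numbers $w\cdot x_i$ have prescribed signs in $\{-,0,+\}$. It is a \textbf{cell} if no sign is $0$. A neuron that is in no cell is \textbf{on a boundary}. As in \cite{Liu1}, a local minimum is \textbf{differentiable} if every neuron is in a cell, and then we also call its level differentiable.

Let $M(N,d,K)$ be the largest number such that all datasets in some nonempty open set have at least that many levels. Define $\Md(N,d,K)$ in the same way with differentiable levels. Both are nondecreasing in $K$, since we can append inactive neurons $w=(0,\dots,0,-1)$ to any local minimum. A network of such neurons shows that both are at least $1$.

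\subsection{Genuine Local Minima}

Fix $K$ cells, and let $I_{ij}\in\{0,1\}$ indicate whether neuron $j$ is active on sample $i$. With $R_j=z_jw_j$, the loss in these cells is $\|AR-y\|^2/N$, where row $i$ of $A$ is $(I_{i1}x_i^T,\dots,I_{iK}x_i^T)$. If a least squares solution $R$ factors with each $w_j$ in its cell, then $(z,w)$ is a local minimum, called \textbf{genuine}. It is \textbf{isolated} if $\operatorname{rank}A=Kd$ and \textbf{continuous} otherwise. Its level is $\operatorname{dist}(y,\operatorname{col}A)^2/N$.

We use two simple facts. First, an isolated genuine local minimum persists under small changes of the dataset, because $R=(A^TA)^{-1}A^Ty$ is continuous and cells are given by strict inequalities. Second, for different subspaces $V$ the quadratic forms $\operatorname{dist}(y,V)^2$ are different. Hence finitely many different column spaces give different levels for a dense set of $y$.

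\section{Upper Bounds on the Number of Levels}\label{sec:upper}

For a face $C$, let $V(C)\subseteq\R^N$ be the span of the vectors $([w\cdot x_i]_+)_{i\in[N]}$ with $w\in C$. The first lemma extends Lemma 1 of \cite{Liu1} from cells to faces, by the same argument.

\begin{lemma}\label{lem:proj}
At a local minimum with $w_j$ in the face $C_j$ for $j\in[K]$, the vector of network outputs is the orthogonal projection of $y$ onto $V(C_1)+\dots+V(C_K)$.
\end{lemma}

The second lemma is a generic rank statement of the kind used in \cite{SoudryCarmon,SoudryHoffer,Karhadkar}. Its short proof is in Section \ref{sec:missing}.

\begin{lemma}\label{lem:generic}
For almost all inputs the following holds. Let $\emptyset\ne S\subseteq[N]$, and let $\eta\in\R^S$ have no zero entry. If $r$ linearly independent vectors $I\in\{0,1\}^S$ each satisfy $\sum_{i\in S}\eta_iI_ix_i=0$, then $dr<|S|$.
\end{lemma}

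\begin{thm}\label{thm:upper}
Let $k_0=\lfloor (N-1)/d\rfloor$.
\begin{enumerate}
\item[(a)] Every dataset has at most $30^{mk}B(k)$ levels, where $k=\min(K,N)$. It also has at most $3^{N^2}$ levels.
\item[(b)] For almost all inputs, all labels, all $K$ and all $0\le H\le N-k_0$, the local minima with at most $H$ neurons on boundaries have at most $2^N30^{mk}B(k)$ levels, where $k=k_0+H$.
\end{enumerate}
\end{thm}

\subsection{Proofs of Lemma \ref{lem:proj} and Theorem \ref{thm:upper}}

\begin{proof}[\bfseries Proof of Lemma \ref{lem:proj}]
The output vector lies in the stated sum, so we must show that the residual $\eta$ is orthogonal to each $V(C_j)$. The face $C_j$ is open in its linear span, and $w\mapsto([w\cdot x_i]_+)_i$ agrees on $C_j$ with a linear map. If $z_j\ne0$, differentiating $L$ in $w_j$ along $C_j$ gives $\eta\perp V(C_j)$.

If $z_j=0$, replace $w_j$ by a sufficiently close $w\in C_j$. The outputs do not change, so the new point is again a local minimum. Differentiating in $z_j$ there gives $\eta\perp([w\cdot x_i]_+)_i$, and these vectors span $V(C_j)$.
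\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{thm:upper}]
Let $f(N,m)$ be the largest number of sign vectors of $N$ affine functions on $\R^m$. A new hyperplane splits each face that it cuts into three, so $f(N,m)\le f(N-1,m)+2f(N-1,m-1)$. By induction,
$f(N,m)\le\sum_{s\le m}2^s\binom Ns\le(2eN/m)^m$.
Every face other than $\{0\}$ meets one of the hyperplanes $c\cdot w=\pm1$, for a generic $c$. There are thus at most $Q=2(2eN/m)^m$ such faces. For $1\le k\le N\le Q$, the number of sets of at most $k$ of them is at most
\begin{equation}\label{eq:sets}
(eQ/k)^k\le(2e)^{2mk}B(k)\le30^{mk}B(k).
\end{equation}

(a) The sum in Lemma \ref{lem:proj} determines the level, and it is generated by at most $\min(K,N)$ of its summands. Apply \eqref{eq:sets}. For the second bound, use that there are at most $3^N$ faces.

(b) Let $S$ be the support of the residual $\eta$, and let $V_S$ be the restriction of the sum in Lemma \ref{lem:proj} to the coordinates in $S$. Then $\eta_S\perp V_S$, so the level is $\operatorname{dist}(y_S,V_S)^2/N$. It is zero if $S$ is empty.

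For a cell $C$ with activation pattern $I$ we have $V(C)=\{(I_i\,R\cdot x_i)_i:R\in\R^d\}$. Hence every neuron in a cell satisfies $\sum_{i\in S}\eta_iI_ix_i=0$. By Lemma \ref{lem:generic}, the patterns of these neurons, restricted to $S$, have rank at most $k_0$. The vector $(I_i\,R\cdot x_i)_i$ is linear in $I$, so a basis of the patterns contributes as much to $V_S$ as all of them do. The level is therefore determined by $S$ and a set of at most $k_0+H$ faces. Apply \eqref{eq:sets} again.
\end{proof}

\section{Isolated Differentiable Local Minima}\label{sec:isolated}

Our main theorem matches Theorem \ref{thm:upper} throughout the under-parameterized range.

\begin{thm}\label{thm:isolated}
If $dK<N$, there is a nonempty open set of datasets, each having at least $10^{-4mK}B(K)$ isolated genuine local minima with pairwise different losses. If $N\ge24mK$, the set contains datasets with labels $\pm1$.
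\end{thm}

\begin{cor}\label{cor:diff}
For all $N>d\ge2$ and $K\ge1$, with $k=\min(K,\lfloor(N-1)/d\rfloor)$,
\[
10^{-4mk}B(k)\le\Md(N,d,K)\le480^{mk}B(k).
\]
Moreover, on the datasets of Theorem \ref{thm:isolated}, at least a fraction $10^{-6mK}$ of all $K$-tuples of cells contain an isolated genuine local minimum.
\end{cor}

\begin{proof}[\bfseries Proof]
The lower bound is Theorem \ref{thm:isolated} at width $k$. For $K\le k_0$ the upper bound follows from Theorem \ref{thm:upper}(a). For $K>k_0$ use part (b) with $H=0$, together with $N\le d(k_0+1)\le4mk_0$.

An isolated minimum uses $K$ different cells, so it gives $K!\ge(K/e)^K$ ordered tuples. Minima with different losses give different tuples. There are at most $Q^K$ tuples, so by \eqref{eq:sets} the fraction is at least $(10^{-4}/30)^{mK}$.
\end{proof}

Giving each neuron its own $N/K$ samples would yield only about $(N/(mK))^{mK}$ combinations. This is short of $B(K)$ by the factor $K^{(m-1)K}$, so the neurons must share samples. We control their interaction by making them act like step functions.

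\subsection{A Criterion for Genuineness}

Let $\mathbf e_a$ be the $a$th unit vector of $\R^m$, and let $T>1$. The \textbf{site} $(a,t)$ is the point $T^t\mathbf e_a$. Consider a dataset with one or more samples at each site $(a,t)$, for $a\in[m]$ and $t\in[n_a]$.

A \textbf{cut} is an array $\kappa_{ja}\in[n_a]$ such that $\kappa_{1a},\dots,\kappa_{Ka}$ are distinct for each $a$. It prescribes that neuron $j$ is active at $(a,t)$ exactly when $t\le\kappa_{ja}$. The sites $(a,\kappa_{ja})$ are the \textbf{ramps} of the cut. For $z\in\R^K$ define the staircase
\[
F_z(a,t)=\sum_{j:\,\kappa_{ja}\ge t}z_j .
\]
Call the cut \textbf{good} if it has the following two properties, neither of which involves $T$.
\begin{enumerate}
\item[(i)] The least squares fit of $F_z$ to the samples outside the ramps has a unique solution $\hat z$.
\item[(ii)] At each ramp $(a,t)$, the mean label lies strictly between $F_{\hat z}(a,t)$ and $F_{\hat z}(a,t+1)$.
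\end{enumerate}

\begin{lemma}\label{lem:stair}
For all large $T$, every good cut is the activation pattern of an isolated genuine local minimum. Its least squares solution has the form
\begin{equation}\label{eq:R}
R_j=(-\rho_{j1}T^{-\kappa_{j1}},\dots,-\rho_{jm}T^{-\kappa_{jm}},\,z_j),
\end{equation}
where all $z_j$ and $\rho_{ja}$ have finite nonzero limits as $T\to\infty$.
\end{lemma}

\begin{proof}[\bfseries Proof]
Use \eqref{eq:R} as a change of variables. At a site $(a,t)$ with $t\le\kappa_{ja}$, neuron $j$ contributes $z_j-\rho_{ja}T^{t-\kappa_{ja}}$. As $T\to\infty$, the linear map $(z,\rho)\mapsto AR$ therefore converges. Its limit outputs $F_z$ outside the ramps and $F_z-\rho_{ja}$ at the ramp $(a,\kappa_{ja})$.

By (i) the limit map is injective. Its least squares solution has $z=\hat z$, and $\rho_{ja}$ makes the output at the ramp equal to the mean label there. The staircase drops by $\hat z_j$ after that ramp, so (ii) says that $\hat z_j\ne0$ and $0<\rho_{ja}/\hat z_j<1$.

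For large $T$, the matrix $A$ thus has full column rank, and its least squares solution converges to this one. In particular $1/T<\rho_{ja}/z_j<1$. The vector $w_j=R_j/z_j$ has preactivation $1-(\rho_{ja}/z_j)T^{t-\kappa_{ja}}$ at $(a,t)$. This is positive for $t\le\kappa_{ja}$ and negative for $t>\kappa_{ja}$.
\end{proof}

\subsection{An Illustrative Example}

Take $K=1$. On each axis put $2n$ sites with one sample each and labels $\frac32,\frac12,\frac32,\frac12,\dots$. Choose any even site on each axis as the ramp. The active samples outside the ramps have mean $\hat z>1$, and each ramp has label $\frac12\in(0,\hat z)$. All $n^m=(N/(2m))^m$ such cuts are good.

With several neurons, each axis may order the ramps in its own way. These orders supply the factor $K^{(m-1)K}$. The difficulty is that moving one ramp changes the whole fitted staircase, while (ii) must hold at all $mK$ ramps at once.

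\subsection{Proof of Theorem \ref{thm:isolated} when $N\ge24mK$}

\textbf{The dataset.} Let $q=\lfloor N/(24mK)\rfloor$, so that $q\ge N/(48mK)$. For $r\in[K+1]$, let $\ell_r=2/3$ if $K-r$ is even and $\ell_r=0$ otherwise. Each axis carries $K$ consecutive groups of sites. Group $r$ on axis $a$ consists of one \emph{plateau} site followed by $q$ \emph{candidate} sites.
\begin{itemize}
\item Each candidate has four samples labelled $+1$ and two labelled $-1$. Its mean label is $1/3$.
\item The plateau has $18q$ samples, whose labels $\pm1$ sum to $18q\ell_r+2\xi_{ar}$. The $\xi_{ar}$ are independent uniform integers in $[-3q,3q]$. Such labels exist because the sum is even and lies in $[-18q,18q]$.
\end{itemize}
This uses $24mKq$ samples. Any others get label $1$ and go to an extra last site on axis $1$, where no neuron will be active.

Choose one candidate in every group. Also choose parity-preserving permutations $\pi_1,\dots,\pi_m$ of $[K]$, with $\pi_1$ the identity. Let $\kappa_{ja}$ be the chosen candidate in group $\pi_a(j)$ of axis $a$. The number of cuts obtained is
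\begin{equation}\label{eq:cuts}
q^{mK}\big(\lceil K/2\rceil!\,\lfloor K/2\rfloor!\big)^{m-1}\ge q^{mK}\Big(\frac K{2e}\Big)^{(m-1)K}.
\end{equation}

\textbf{Each cut is good with probability at least $36^{-mK}$.} Fix one of these cuts, and put $D=mK$. Let step $(a,r)$ consist of the sites of axis $a$ strictly between its $(r-1)$th and $r$th ramps, or before the first ramp if $r=1$. It contains plateau $r$ and at most $2q$ candidates. Let $W_{ar}\ge18q$ be its number of samples. The label sum of a candidate is $2=6\ell_r\pm2$. Hence the mean label of the step is
\[
\ell_r+2h_{ar}/W_{ar},\qquad h=\xi+h^0,
\]
where the integer vector $h^0$ depends only on the cut and $\|h^0\|_\infty\le2q$.

On step $(a,r)$ the staircase has height $\sum_{\pi_a(j)\ge r}z_j$. The map from $z$ to these $D$ heights is injective, which gives (i). Since the $\pi_a$ preserve parity, the choice $z_j=\ell_j-\ell_{j+1}$ gives height $\ell_r$ on every step $(a,r)$. Let $\Pi$ be the projection onto the range of this map that is orthogonal for the weights $W_{ar}$. The fitted heights are then
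\[
\ell_r+(\Lambda h)_{ar},\qquad \Lambda h=\Pi\big((2h_{ar}/W_{ar})_{a,r}\big).
\]
The linear map $\Lambda$ depends only on the cut. If $\|\Lambda h\|_\infty<1/3$, then consecutive heights lie on opposite sides of $1/3$, including the final height $\ell_{K+1}=0$. So (ii) holds in this case.

We count such $h$ by the pigeonhole argument of discrepancy theory \cite{Beck,Spencer}. For $h\in\{0,\dots,q\}^D$,
\[
18q\,\|\Lambda h\|_2^2\le\sum_{a,r}W_{ar}(\Lambda h)_{ar}^2\le\sum_{a,r}\frac{4h_{ar}^2}{W_{ar}}\le\frac{4q^2D}{18q}.
\]
Thus $\|\Lambda h\|_1\le D/9$. Round each coordinate $s$ of $3\Lambda h$ to $\lfloor s+1/2\rfloor$. This at most doubles its absolute value, so we get $\nu\in\mathbb Z^D$ with $\|\nu\|_1\le D$. The number of such $\nu$ is at most $2^D\sum_{\nu\in\mathbb Z^D}2^{-\|\nu\|_1}=6^D$.

At least $((q+1)/6)^D$ vectors $h$ therefore have the same rounding. Subtracting one of them from each gives equally many integer vectors $h\in[-q,q]^D$ with $\|\Lambda h\|_\infty<1/3$. For each of these, $\xi=h-h^0$ lies in $[-3q,3q]^D$. So the cut is good with probability at least
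\[
\Big(\frac{q+1}{6(6q+1)}\Big)^D\ge36^{-D}.
\]

By \eqref{eq:cuts} and linearity of expectation, some $\xi$ has at least
\[
36^{-mK}\Big(\frac N{48mK}\Big)^{mK}\Big(\frac K{2e}\Big)^{(m-1)K}\ge10^{-4mK}B(K)
\]
good cuts in our family, because $36\cdot48\cdot2e<10^4$. Fix this $\xi$, take $T$ large and apply Lemma \ref{lem:stair}.

\textbf{Making the losses different.} Keep the labels fixed. On a small ball of inputs around the constructed ones, all these minima persist, and the level $v_\kappa$ of a good cut $\kappa$ is an analytic function of the inputs. We show that its gradient at the center determines $\kappa$.

Let $R_j'$ consist of the first $m$ coordinates of $R_j$, and let $f_i$ be the fitted output on sample $i$. Since $R$ is stationary for the least squares problem,
\[
\frac{\partial v_\kappa}{\partial p_i}=\frac2N(f_i-y_i)\,g_i,\qquad g_i=\sum_jI_{ij}R_j'.
\]
Two samples with opposite labels at one candidate have the same $f_i$ and $g_i$. Subtracting their derivatives recovers $g$ at that candidate.

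Along an axis, consider the drop of $g$ from one candidate to the next, with $g=0$ after the last. The drop is $R_j'$ if the first of the two is the ramp of neuron $j$, and is zero otherwise. For large $T$, the first coordinates in \eqref{eq:R} show that $R_1',\dots,R_K'$ are nonzero and distinct. Axis $1$ lists these vectors in order, and then the drops on all axes identify every $\kappa_{ja}$.

The functions $v_\kappa$ are thus pairwise different analytic functions. At some point of the ball they take pairwise different values. This remains true for all nearby datasets. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:isolated} when $dK<N<24mK$}

Now put $\ell_r=K-r+1$. Axis $1$ has $2K$ sites, with label $\ell_r$ at site $2r-1$ and label $\ell_r-\frac12$ at site $2r$. Every other axis has $K$ sites, with label $\ell_r-\frac12$ at site $r$. One sample per site gives $dK$ \emph{basic} samples. Let $r_0=\lfloor K/2\rfloor+1$, and add a copy of the sample at $(1,2r_0-1)$. Any remaining samples again go to an extra last site on axis $1$.

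Let $J=\{r_0,\dots,K\}$. Consider the cuts with $\kappa_{j1}=2j$ and $\kappa_{ja}=\pi_a(j)$ for $a\ge2$, where each permutation $\pi_a$ maps $J$ onto the odd numbers in $[K]$. All of them are good, with $\hat z=(1,\dots,1)$. Since $N<24mK$, their number is at least
\[
(K/(2e))^{(m-1)K}\ge(48e)^{-mK}B(K).
\]
Fix $T$ as in Lemma \ref{lem:stair}. The rows of $A$ for the basic samples form an invertible matrix, since every other row is zero or a duplicate. The neurons active on the copy are those in $J$.

Move the copy by a small vector $\sum_{a\ge2}\varepsilon_a\mathbf e_a$, so that all the minima persist. We claim that for generic $\varepsilon$ the column spaces of the cuts are pairwise different.

Fix a cut and $j\in[K]$, and write $R_l=(-c_{l1},\dots,-c_{lm},z_l)$. Take $z_l=\mathbf 1[l=j]$ and $c_{l1}=0$. For $a\ge2$, define $c_{la}$ by
\[
\sum_{l:\,\pi_a(l)\ge r}c_{la}=T^{-r}\,\mathbf 1[r\le\pi_a(j)]\qquad(r\in[K]).
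\]
On the basic samples, $AR$ equals $\mathbf 1[t\le2j]$ at $(1,t)$ and vanishes on the other axes. These entries do not depend on the cut. An alternating sum of the last display gives
\[
\sum_{l\in J}c_{la}=\sigma(\pi_a(j)),\qquad \sigma(t)=\sum_{r=1}^t(-1)^{r+1}T^{-r}=\frac{1-(-1/T)^t}{T+1}.
\]
So the entry of $AR$ at the moved sample is $\mathbf 1[j\in J]-\sum_{a\ge2}\varepsilon_a\sigma(\pi_a(j))$. The function $\sigma$ is injective. For generic $\varepsilon$, any two cuts therefore give different entries for some $j$. A vector in either column space is determined by its basic entries, so the claim follows.

A small change of the labels now makes the levels pairwise different, and they stay different for all nearby datasets. \hfill$\square$

\section{Continuous Differentiable Local Minima}\label{sec:continuous}

The saturation in Theorem \ref{thm:upper}(b) requires generic inputs. On special inputs, differentiable minima attain the bound of part (a) far into the over-parameterized range.

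\begin{thm}\label{thm:cont}
If $N/d\le K\le N/8$, some dataset has at least $64^{-mK}B(K)$ differentiable levels.
\end{thm}

Here and in the next section, a neuron is described by its intercepts $u\in(0,\infty)^m$ with the axes:
\[
\varphi_u(p)=\Big[1-\sum_{a=1}^m p^{(a)}/u_a\Big]_+ ,
\]
where $p^{(a)}$ is the $a$th coordinate of $p$. For a point $u$ of an integer grid, let $\chi(u)$ be the $0/1$ vector with entries $\chi(u)_{ar}=\mathbf 1[u_a=r]$.

\begin{lemma}\label{lem:grid}
If $K\le mn$, there are at least $(n^m/(2K))^K$ different $K$-dimensional subspaces spanned by $K$ vectors $\chi(u)$ with $u\in[2n]^m$.
\end{lemma}

\begin{proof}[\bfseries Proof]
Call the $mn$ coordinates $(a,r)$ with $r\le n$ private. Assign disjoint sets of $\lfloor mn/K\rfloor$ private coordinates to the indices $j\in[K]$. Choose $u_j$ so that $\chi(u_j)$ has exactly one nonzero private coordinate, and this coordinate is assigned to $j$. There are $\lfloor mn/K\rfloor n^{m-1}\ge n^m/(2K)$ choices for each $j$.

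The private coordinates show that the $\chi(u_j)$ are independent. They also show that if another permitted choice $\chi(u_j')$ lies in their span, then it is a multiple of $\chi(u_j)$, and so $u_j'=u_j$. The span therefore determines the tuple.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{thm:cont}]
Let $n=\lfloor N/(4m)\rfloor$. If $n=0$, the claimed bound is below $1$. Otherwise $n\ge N/(8m)$ and $2n\le K\le mn$. Put one input at each $s\mathbf e_a$ with $s\in[4n]$, and any others at $(4n+1)\mathbf e_1$.

For each subspace in Lemma \ref{lem:grid}, take a spanning tuple $(u_1,\dots,u_K)$. Form the network with output weights $1$ whose $j$th neuron has intercepts $2u_{ja}+\frac12$. All its neurons are in cells, and its outputs on the data depend only on $\sum_j\chi(u_j)$. This sum takes at most $\binom{K+2n-1}{K}^m\le4^{mK}$ values. Hence at least
\[
4^{-mK}(n^m/(2K))^K\ge64^{-mK}B(K)
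\]
of the networks have a common output vector $y^0$.

Suppose one of them has parameters $R^0$ and matrix $A$, with Moore--Penrose inverse $A^+$. Then $R^0+A^+(y-y^0)$ is a least squares solution for the labels $y$. It is genuine when $y$ is near $y^0$.

It remains to show that the column spaces differ. The same neurons are active at $s=2r-1$ and $s=2r$ on axis $a$. Extrapolating these two entries of $AR$ linearly to $s=0$ gives $\sum_{j:u_{ja}\ge r}b_j$, where $b_j$ is the last coordinate of $R_j$. Taking differences in $r$ gives $\sum_jb_j\chi(u_j)$. One fixed linear map thus sends each column space onto the corresponding subspace of Lemma \ref{lem:grid}. So the column spaces differ, and a generic $y$ near $y^0$ gives different levels.
\end{proof}

\section{Non-differentiable Local Minima}\label{sec:nondiff}

Minima on boundaries can be as numerous as those of Theorem \ref{thm:cont}, and their levels survive every small perturbation of the data.

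\begin{thm}\label{thm:nondiff}
If $K<N$, there is a nonempty open set of datasets, each having at least
\[
\Big(\frac{1-K/N}{128}\Big)^{mK}B(K)
\]
levels. If $K\le N/60$, the set contains datasets with labels $\pm1$. In particular,
\[
256^{-mK}B(K)\le M(N,d,K)\le30^{mK}B(K)\qquad\text{for all }K\le N/2 .
\]
\end{thm}

The next lemma reduces this to counting subspaces. Its proof, in Section \ref{sec:missing}, holds each neuron at an intersection of $m$ boundaries.

\begin{lemma}\label{lem:trap}
Let $n\ge1$ and $E\ge0$ satisfy $m(14n+2)+E\le N$, and let $\tilde p_1,\dots,\tilde p_E\in\R^m$. For $u\in[n]^m$ put
\[
\tilde\chi(u)=\big(\chi(u),\varphi_u(\tilde p_1),\dots,\varphi_u(\tilde p_E)\big).
\]
Let $\mathcal V$ be a set of $K$-dimensional subspaces, each spanned by $K$ such vectors. Then all datasets in some nonempty open set have at least $|\mathcal V|$ levels. If $E=0$, the set contains datasets with labels $\pm1$.
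\end{lemma}

\begin{proof}[\bfseries Proof of Theorem \ref{thm:nondiff}]
First let $K\le N/60$ and $n=\lfloor N/(30m)\rfloor$. If $n=0$, the claimed bound is below $1$. Otherwise $n\ge N/(60m)$, so $K\le mn$. Apply Lemma \ref{lem:trap} with $2n$ in place of $n$, with $E=0$ and with the subspaces of Lemma \ref{lem:grid}. This gives at least $120^{-mK}B(K)$ levels.

For general $K<N$, let $n=\lfloor(N-K)/(16m)\rfloor$. We may again assume $n\ge1$, so that $n\ge(N-K)/(32m)$. It suffices to find $(n^m/(4K))^K$ levels, and so we may assume $n^m\ge K$.

Choose $\theta\in(0,\infty)^m$ such that $\tau(u)=\sum_a\theta_a/u_a$ is injective on $[n]^m$. List the grid in decreasing order of $\tau$, and take consecutive groups $\Gamma_1,\dots,\Gamma_K$ of $\lfloor n^m/K\rfloor$ points each. Choose $0<s_1<\dots<s_K$ such that, for $u\in\Gamma_j$, we have $s_l\tau(u)<1$ exactly when $l\le j$. Let $E=K$ and $\tilde p_l=s_l\theta$. For $u\in\Gamma_j$, the last $K$ coordinates of $\tilde\chi(u)$ are
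\begin{equation}\label{eq:line}
\big(1-s_1\tau(u),\dots,1-s_j\tau(u),0,\dots,0\big).
\end{equation}

By this triangular form, every tuple in $\Gamma_1\times\dots\times\Gamma_K$ spans a $K$-dimensional space $V$ that projects bijectively onto the last $K$ coordinates. For fixed $j$, the vectors \eqref{eq:line} lie on a line. Hence the vectors $\tilde\chi(u)\in V$ with $u\in\Gamma_j$ lie on a line, and so do their parts $\chi(u)$. Three distinct $0/1$ vectors are never collinear, so there are at most two such $u$.

Each $V$ therefore arises from at most $2^K$ tuples. We obtain at least $(\lfloor n^m/K\rfloor/2)^K\ge(n^m/(4K))^K$ subspaces, and Lemma \ref{lem:trap} applies. The upper bound on $M$ is Theorem \ref{thm:upper}(a).
\end{proof}

\subsection{Comparison with Differentiable Local Minima}

\begin{cor}\label{cor:gap}
\begin{enumerate}
\item[(a)] Fix $d\ge3$. As $N\to\infty$ with $K\ge N$,
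\[
M(N,d,K)=N^{(d-2+o(1))N},\qquad \Md(N,d,K)=N^{(d-2+o(1))N/d}.
\]
\item[(b)] Let $N=240m$ and $K=4m$, with $m\to\infty$. There are labels $\pm1$ and a nonempty open set of inputs with $2^{\Theta(N^2)}$ levels. For almost all these inputs, the local minima with at most $H$ neurons on boundaries have only $2^{O((H+1)N)}$ levels, for every $0\le H\le K$.
\end{enumerate}
\end{cor}

\begin{proof}[\bfseries Proof]
(a) For fixed $d$ and $k=\Theta(N)$ we have $\log B(k)=(d-2)k\log N+O(N)$. Corollary \ref{cor:diff} gives the formula for $\Md$. For $M$, combine Theorem \ref{thm:upper}(a) with Theorem \ref{thm:nondiff} at width $N-\lceil N/\log N\rceil$. The prefactor in the latter costs only $O(N\log\log N)$ in the logarithm.

(b) Theorem \ref{thm:nondiff} gives $(236/128)^{4m^2}(4m)^{-4m}=2^{\Omega(N^2)}$ levels, and there are at most $3^{N^2}$. Since $k_0\le240$, the bound in Theorem \ref{thm:upper}(b) is at most $2^N7200^{m(240+H)}$.
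\end{proof}

The local minima described in \cite{Liu1} have $H\le1$. In part (b), all but a $2^{-\Omega(N^2)}$ fraction of the levels occur only with a constant fraction of the neurons on boundaries.

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[\bfseries Proof of Lemma \ref{lem:generic}]
There are finitely many choices of $S$ and of the $r$ patterns, so fix one with $dr\ge|S|$. Let $Z\subseteq\R^S$ be the orthogonal complement of the patterns. Suppose the inputs admit a vector $\eta$ as in the statement, and scale $\eta$ so that its first entry is $1$.

The equations say that $\eta$ and the $m$ vectors $\alpha_a=(\eta_ip_i^{(a)})_{i\in S}$ lie in $Z$. The inputs in $S$ are recovered as $p_i^{(a)}=\alpha_{ai}/\eta_i$. They thus lie in the image of a smooth map defined on an open subset of an affine space of dimension
\[
d(|S|-r)-1\le m|S|-1 .
\]
This image has measure zero in $\R^{m|S|}$.
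\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{lem:trap}]
\textbf{The dataset.} For $|\lambda|<2$, consider the following block of $14$ samples on a line. A label sum $\pm2$ stands for two samples, each with label $\pm1$.
\[
\begin{array}{c|cccccccc}
\text{position }t_i&0&1+\lambda/2&2&3&5&6&7+\lambda/2&8\\ \hline
\text{label sum}&1&-2&2&-2&2&-2&2&-1
\end{array}
\]
The function $\omega(t)=\sum_iy_i[t-t_i]_+$ vanishes outside $[0,8]$, and $\omega(2)=\omega(6)=\lambda$. Its slope changes from $-1$ to $1$ at $t=2$, and from $1$ to $-1$ at $t=6$.

Let $\zeta=((\gamma_{ar}),(\tilde\gamma_l))\in\R^{mn+E}$ be a vector to be fixed below, and let $\delta>0$ be small. The samples are as follows.
\begin{itemize}
\item For $a\in[m]$ and $r\in[n]$, place a block at the points $(r+\delta t_i)\mathbf e_a$, with $\lambda=\delta r\gamma_{ar}$.
\item At each point $\frac12\mathbf e_a$, place two samples with labels $1$ and $-1$.
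\item At each $\tilde p_l$, place one sample with label $\delta^2\tilde\gamma_l$.
\item Place any remaining samples at $(n+1)\mathbf e_1$, with label $1$.
\end{itemize}

For $u\in(0,n+1)^m$, let $\Phi(u)=(\varphi_u(p_i))_{i\in[N]}$ and $\beta(u)=y\cdot\Phi(u)$. Since $\varphi_u(s\mathbf e_a)=[u_a-s]_+/u_a$,
\begin{equation}\label{eq:beta}
\beta(u)=\sum_a\frac{\psi_a(u_a)}{u_a}+\delta^2\sum_l\tilde\gamma_l\,\varphi_u(\tilde p_l).
\end{equation}
Here $\psi_a(r+\delta t)=\delta\omega(t)$ within block $(a,r)$, and $\psi_a=0$ outside the blocks. In particular $\psi_a(r+2\delta)=\psi_a(r+6\delta)=\delta^2r\gamma_{ar}$. The loss of the network $\sum_jz_j\varphi_{u_j}$ is given by
\begin{equation}\label{eq:loss}
NL(z,u)=\|y\|^2-2\sum_jz_j\beta(u_j)+\Big\|\sum_jz_j\Phi(u_j)\Big\|^2 .
\end{equation}
Every neuron close to $\varphi_u$ is a positive multiple of some $\varphi_{u'}$, with the multiple close to $1$ and $u'$ close to $u$. A local minimum in $(z,u)$ is therefore a local minimum in $(z,w)$.

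\textbf{Choosing $\zeta$.} For $V\in\mathcal V$, fix a spanning tuple of grid points $\bar u_1,\dots,\bar u_K$. Let $U_V$ be the matrix with rows $\tilde\chi(\bar u_j)$, and let $G_V$ be the Gram matrix of the $\Phi(\bar u_j)$ at $\delta=0$. Neither depends on $\zeta$.

The functions $[1-s/r]_+$, $r\in[n]$, are linearly independent on $\{\frac12,1,\dots,n\}$, because their supports there strictly increase. So at $\delta=0$, the vector $\Phi(\bar u_j)$ is the image of $\tilde\chi(\bar u_j)$ under a fixed injective linear map. Hence $G_V$ is positive definite.

Each coordinate of $G_V^{-1}U_V\zeta$ is a nonzero linear form in $\zeta$. The quadratic forms
\[
\mathcal Q_V(\zeta)=\zeta^TU_V^TG_V^{-1}U_V\zeta
\]
have pairwise different kernels $V^\perp$. Fix $\zeta$ so that, over all $V\in\mathcal V$, these linear forms are nonzero and the values $\mathcal Q_V(\zeta)$ are distinct. From now on, asymptotic notation refers to $\delta\to0$ with everything else fixed.

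\textbf{The minima.} Fix $V$, and let $\epsilon_j$ be the sign of $(G_V^{-1}U_V\zeta)_j$. Put $u^*_{ja}=\bar u_{ja}+6\delta$ if $\epsilon_j=1$, and $u^*_{ja}=\bar u_{ja}+2\delta$ if $\epsilon_j=-1$. By \eqref{eq:beta},
\[
\beta(u_j^*)=\delta^2\big((U_V\zeta)_j+o(1)\big).
\]
The Gram matrix of the $\Phi(u_j^*)$ tends to $G_V$. So $L(\cdot,u^*)$ has a unique minimizer $z^*$, and
\begin{equation}\label{eq:value}
z^*=\delta^2\big(G_V^{-1}U_V\zeta+o(1)\big),\qquad
NL(z^*,u^*)=\|y\|^2-\delta^4\big(\mathcal Q_V(\zeta)+o(1)\big).
\end{equation}
For small $\delta$, each $z_j^*$ has sign $\epsilon_j$, and the losses for different $V$ are different.

The function $\epsilon_j\psi_a(s)/s$ has left derivative $1/u^*_{ja}+O(\delta^2)$ at $s=u^*_{ja}$, and right derivative $-1/u^*_{ja}+O(\delta^2)$. The last sum in \eqref{eq:beta} contributes a local Lipschitz constant $O(\delta^2)$. For small $\delta$ and all $u_j$ sufficiently close to $u_j^*$, it follows that
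\[
\epsilon_j\big(\beta(u_j)-\beta(u_j^*)\big)\le-\frac1{2n}\|u_j-u_j^*\|_1 .
\]
The map $\Phi$ is locally bounded and Lipschitz, uniformly in $\delta$. Replacing $u^*$ by $u$ thus changes the last term of \eqref{eq:loss} by at most $O(\|z\|_1)\sum_j|z_j|\,\|u_j-u_j^*\|_1$. Near $z^*$ we have $\|z\|_1=O(\delta^2)$ and $\operatorname{sign}z_j=\epsilon_j$, so
\[
N\big(L(z,u)-L(z,u^*)\big)\ge\Big(\frac1n-O(\delta^2)\Big)\sum_j|z_j|\,\|u_j-u_j^*\|_1 .
\]
Also $L(z,u^*)>L(z^*,u^*)$ for $z\ne z^*$. Hence $(z^*,u^*)$ is a strict local minimum in $(z,u)$. Fix one small $\delta$ that works for all $V$.

\textbf{Nearby datasets.} Around each of these points, take a closed ball on which it is the unique minimizer. The loss on the boundary of the ball exceeds the loss at the center by a positive margin. For every sufficiently close dataset, the minimum over the ball is therefore attained in its interior, at a value close to the original one. These $|\mathcal V|$ values are distinct levels.
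\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Counting local minima.} Auer, Herbster and Warmuth \cite{AHW} constructed $\lfloor N/m\rfloor^m$ local minima for one logistic neuron. Safran and Shamir \cite{SafranShamir} obtained $2^m$ for one ReLU without bias. Myrisiotis \cite[Proposition 3.7]{Myrisiotis} obtained $n^m$ components of a sublevel set for one ReLU with bias on $mn+1$ samples, with a matching upper bound for fixed $m$. All three place samples on the coordinate axes, and we take that idea from them.

For wider networks, \cite{Yun,He} construct infinite families of bad local minima that share the loss of a linear model. For a population loss, \cite{Huang} finds $2^{K-1}$ components of local minima, which realize $K$ predictors.

\textbf{Cells and genuineness.} The description of minima inside cells appears in \cite{Liu1} and, in related forms, in \cite{SoudryHoffer,He}. Liu credits the argument for $z_j=0$ to \cite{LaurentLinear}. Enumeration of cells underlies the training algorithm of \cite{Arora}. Two neurons of opposite sign in one cell can represent any vector $R$ \cite{Mishkin}. This makes any $\lfloor K/2\rfloor$ cells genuine after doubling, but such doubled minima reach only half of the exponent $mK$.

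Karhadkar et al.\ \cite{Karhadkar} show that, under mild over-parameterization, most activation patterns have no bad differentiable local minimum. Corollary \ref{cor:diff} complements this and the findings of \cite{Liu2}: for a fixed network, the fraction of tuples of cells with a bad minimum need not vanish as $N$ grows.

\textbf{Non-differentiable minima.} Laurent and von Brecht \cite{LaurentMulti} show that, under hinge loss, local minima are non-differentiable unless the loss is locally flat. Under squared loss both kinds occur, and Soudry and Hoffer \cite{SoudryHoffer} found the non-differentiable kind to be rare in experiments on Gaussian data.

\textbf{Comparisons with our work.} Theorem \ref{thm:upper} combines known ideas, and the main new content is in the matching constructions. We know of no earlier lower bound with the correct exponent for every width, even when $d$ and $K$ are fixed. Our bounds are also uniform in $N$, $d$ and $K$, and they count different losses. Those of Theorems \ref{thm:isolated} and \ref{thm:nondiff} hold on open sets of datasets. The separation in Corollary \ref{cor:gap} appears to be new as well.

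\section{Conclusions}

For under-parameterized networks, requiring genuineness improves the worst-case bound from counting cells by at most a constant factor per weight. On generic inputs the differentiable count saturates at width about $N/d$, while the total count grows until width about $N$. A complete description of the landscape must therefore treat minima with many neurons on boundaries at once.

Our datasets are adversarial, their levels may be very close together, and we have not optimized the constants. For $K\ge(1-o(1))N$, we have not determined the total count up to a constant factor per weight. In fixed dimension $d\ge3$ and for $K\ge N$, Corollary \ref{cor:gap}(a) gives the leading term of its logarithm.

\end{document}
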